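\documentclass{llncs}
\usepackage{amsmath,amssymb}
\providecommand{\keywords}[1]{\par\addvspace\baselineskip\noindent{\bf Keywords:}\enspace#1}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\Gau}{\mathfrak{G}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\merr}{\widehat{\mathrm{err}}_1}
\newcommand{\tr}{\mathrm{tr}}

\begin{document}

\title{Optimal Generalization Bounds for\\ Multi-view Laplacian Support Vector Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We sharpen the generalization analysis of multi-view Laplacian support vector
machines (SVMs) in two ways. Sun's bound for $l$ labeled examples has a
complexity term between $\sqrt2U/l$ and $2U/l$, where $U^2/4$ is the trace of a
regularized Gram matrix. We first reduce this term to $U/(2l)$ and leave the
other terms unchanged. This halves the standard trace bound, and we show that
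it is exact in the worst case. We then prove that, if margin violations are
counted instead of summed, $U$ can be replaced by an explicit quantity $\Gamma$
in which only the leading eigenvalues add up. It can be polynomially smaller
than even the Rademacher complexity of the ramp loss, and no noise condition is
needed. For every spectrum we give a problem on which this second bound is
attained up to a universal constant. An example shows that multi-view
regularization can improve its rate from $l^{-1/4}$ to $l^{-1/2}$ while the
order of $U$ stays the same.
\keywords{generalization bound, graph Laplacian, multi-view learning,
Rademacher complexity, support vector machine}
\end{abstract}

\section{Introduction}

Labels are usually the scarce resource in classification, while raw inputs are
plentiful. When each input comes in several views, unlabeled inputs can be used
to discard predictors that vary too fast along the data, or whose views
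contradict each other. Laplacian SVMs~\cite{BNS} use the first idea,
co-regularization~\cite{SNB} uses the second, and the multi-view Laplacian SVM
(MvLapSVM) of Sun~\cite{Sun} uses both.

The gain is measured by a generalization bound. Building on Rosenberg and
Bartlett~\cite{RB}, Sun~\cite[Theorems 3 and 4]{Sun} showed that, with
probability at least $1-\delta$, each predictor $g$ in the regularized class
$\mathcal G$ has
\begin{equation}\label{eq:sun}
\err(g)\le\frac1{2l}\sum_{i=1}^l(\xi_1^i+\xi_2^i)+2\hat R_l(\mathcal G)
+3\sqrt{\frac{\ln(2/\delta)}{2l}},
\end{equation}
where $\xi_1^i,\xi_2^i$ are the slacks in the two views. The empirical
Rademacher complexity $\hat R_l(\mathcal G)$ lies between $U/(\sqrt2\,l)$ and
$U/l$, where $U^2=4\,\tr(T)$ for a regularized Gram matrix $T$.

Several refinements are known. The standard margin analysis~\cite{KP,MRT} gives
the complexity term $U/l$, and a further factor of two has been gained for
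Gaussian features~\cite{ZKSSS}. There are localized~\cite{SR} and
PAC-Bayesian~\cite{SSM} bounds for multi-view classes. Eigenvalues entered
margin bounds in~\cite{SSSW}. The closest spectral result to ours is that of
Sabato, Srebro and Tishby~\cite{SST}, who bound the Rademacher complexity of
the ramp loss by $\sqrt{k/l}$ times a logarithmic factor, where $k$ is their
margin-adapted dimension. The optimal uniform bound in terms of the radius and
the fraction of margin violations is due to Larsen and Schalburg~\cite{LS} and
matches the lower bound of~\cite{GKL}. Sharp bounds are also available in terms
of the fat-shattering dimension~\cite{AHMW}, and for the hard-margin SVM on
separable data~\cite{HK}.

This paper makes two improvements, neither of which restricts the distribution.
Theorem~\ref{thm:trace} proves (\ref{eq:sun}) with $U/(2l)$ in place of
$2\hat R_l(\mathcal G)$. Theorem~\ref{thm:low1} shows that, asymptotically,
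nothing more can be deduced from the slack sum and $U$.
Theorem~\ref{thm:spec} uses the number of margin violations, as~\cite{LS} does,
and replaces $U$ by a multiple of a spectral quantity $\Gamma\le U/2$. If $d$
bounds the diagonal of $T$, then only the first $d$ eigenvalues are summed in
$\Gamma^2$. The later ones enter through a maximum, and the smallest are
dropped. Theorem~\ref{thm:low2} gives a matching lower bound for every
spectrum.

Section~\ref{sec:model} recalls MvLapSVM and computes $T$.
Section~\ref{sec:theory} proves the two bounds. Section~\ref{sec:examples}
gives examples that establish their optimality and compare them with earlier
results, and Section~\ref{sec:concl} concludes.

\section{Multi-view Laplacian SVMs (MvLapSVM)}\label{sec:model}

\subsection{Manifold and Multi-view Regularization}

Let $S=((x_i,y_i))_{i=1}^l$, with $y_i\in\{\pm1\}$, be an i.i.d.\ sample from a
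distribution $\mathcal D$. The unlabeled inputs $x_{l+1},\dots,x_{l+u}$ are
independent of $S$, and we condition on them. View $v\in\{1,2\}$ has a
separable reproducing kernel Hilbert space $\mathcal H_v$ with measurable
kernel $k_v$, and a graph Laplacian $L_{vu}$ built from the unlabeled inputs.
For $f=(f_1,f_2)\in\mathcal H_1\oplus\mathcal H_2$, let $Pf\in\R^{2u}$ list the
values of $f_1$ and then of $f_2$ at these inputs. For $\gamma_1>0$ and
$\gamma_2,\gamma_3\ge0$, put
\[
\Omega=\gamma_2\begin{pmatrix}L_{1u}&0\\0&L_{2u}\end{pmatrix}
+\gamma_3\begin{pmatrix}I&-I\\-I&I\end{pmatrix}.
\]
The classes studied in~\cite{Sun} are
\[
\mathcal H=\{f:\gamma_1\|f\|^2+(Pf)^\top\Omega Pf\le1\},\qquad
\mathcal G=\{\tfrac12(f_1+f_2):f\in\mathcal H\}.
\]
MvLapSVM minimizes $\frac1{2l}\sum_i(\xi_1^i+\xi_2^i)$, where
$\xi_v^i=(1-y_if_v(x_i))_+$, plus the same three penalties taken over all $l+u$
inputs. This objective equals $1$ at $f=0$. Hence the solution lies in
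$\mathcal H$ when the Laplacians are unnormalized and the full graphs extend
the unlabeled ones, as in the analysis of~\cite{Sun}.

We count a zero score as a mistake and write
\[
\err(g)=\mathbb P_{\mathcal D}(yg(x)\le0),\qquad
\merr(g)=\tfrac1l\,\#\{i\le l:y_ig(x_i)<1\}.
\]
An example counted by $\merr$ has a positive slack in at least one view.

\subsection{The Regularized Gram Matrix}

As in~\cite{SR}, the class $\mathcal G$ is a ball for a new kernel. Let
$Q=\gamma_1I+P^*\Omega P$ and
$\Phi(x)=\frac12Q^{-1/2}(k_1(x,\cdot),k_2(x,\cdot))$. The substitution
$w=Q^{1/2}f$ gives
\[
\mathcal G=\{\langle w,\Phi(\cdot)\rangle:\|w\|\le1\}.
\]
Define $T_{ij}=\langle\Phi(x_i),\Phi(x_j)\rangle$ for $i,j\le l$. Split the
Gram matrix of view $v$ into labeled and unlabeled blocks
$K_v^{ll},K_v^{ul},K_v^{uu}$. Let $K_\times$ stack $K_1^{ul}$ on $K_2^{ul}$,
and let $K_\circ=PP^*=\mathrm{diag}(K_1^{uu},K_2^{uu})$. Multiplying out shows
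that $\gamma_1Q^{-1}=I-P^*\Omega(\gamma_1I+K_\circ\Omega)^{-1}P$, so
\[
T=\frac1{4\gamma_1}\Big[K_1^{ll}+K_2^{ll}
-K_\times^\top\Omega(\gamma_1I+K_\circ\Omega)^{-1}K_\times\Big].
\]
We set $U=2\sqrt{\tr(T)}$. This is the $U$ of~\cite[Theorem 4]{Sun} whenever
the inverses used there exist. Indeed
$4c^\top Tc=\sup_{f\in\mathcal H}(\sum_ic_i(f_1+f_2)(x_i))^2$ for all
$c\in\R^l$. Evaluating this supremum over expansion coefficients with the
Woodbury identity gives
$4T=\mathcal S-\gamma_3\mathcal J^\top(I+\gamma_3\Theta)^{-1}\mathcal J$ in the
notation of that theorem.

We write $z=y\Phi(x)$ and $z_i=y_i\Phi(x_i)$. The Gram matrix of the $z_i$ has
the same diagonal and eigenvalues as $T$.

\section{Theoretical Analysis}\label{sec:theory}

The letters $C$ and $c$ denote positive universal constants that may change
from line to line. Scalar functions act on vectors coordinatewise. The suprema
over $w$ below are suprema of jointly measurable functions over a Polish space,
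so they are measurable after completion.

\subsection{Background Theory}

\begin{definition}
For a bounded set $A\subset\R^l$, let
$\Rad(A)=\E\sup_{a\in A}\langle\sigma,a\rangle$ and
$\Gau(A)=\E\sup_{a\in A}\langle\omega,a\rangle$, where $\sigma$ is uniform on
$\{\pm1\}^l$ and $\omega$ is standard Gaussian.
\end{definition}

\begin{lemma}[\cite{McD,Mas}]\label{lem:conc}
Let $X_1,\dots,X_l$ be i.i.d. Each of the following holds with probability at
least $1-\delta$.
\begin{enumerate}
\item[(a)] $Z\le\E Z+b\sqrt{l\ln(1/\delta)/2}$, if $Z$ is a function of the
$X_i$ that changes by at most $b$ when one argument is changed.
\item[(b)] $l\,\mathbb P(X_1>t)\le\#\{i:X_i>t\}+\sqrt{l\ln(1/\delta)/2}$ for
all $t$, if the $X_i$ are real and $\delta\le1/2$.
\end{enumerate}
\end{lemma}

\begin{lemma}[\cite{LT,Tal,Ver}]\label{lem:gauss}
For bounded subsets of $\R^l$ we have $\Rad\le\sqrt{\pi/2}\,\Gau$, and the
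following hold.
\begin{enumerate}
\item[(a)] (Sudakov--Fernique) If $\|a_w-a_{w'}\|\le\|b_w-b_{w'}\|$ for all
$w,w'$, then $\Gau(\{a_w\})\le\Gau(\{b_w\})$.
\item[(b)] (Majorizing measures) We have $c\,\tau(A)\le\Gau(A)\le C\tau(A)$,
where
\[
\tau(A)=\inf\sup_{a\in A}\sum_{n\ge0}2^{n/2}\,\mathrm{dist}(a,A_n)
\]
and the infimum is over sets $A_n\subset\R^l$ with $|A_0|=1$ and
$|A_n|\le2^{2^n}$.
\end{enumerate}
\end{lemma}

\begin{lemma}[\cite{Hau}]\label{lem:haussler}
Let $\mathcal V\subseteq\R^l$ be a subspace of dimension $k\ge1$, let
$b\in\R^l$, and let $\varphi:\R\to[0,1]$ be monotone. For $0<\epsilon\le1$, the
set $\varphi(\mathcal V+b)$ has a Euclidean $\sqrt{\epsilon l}$-net of size at
most $(4e^2/\epsilon)^k$.
\end{lemma}

This is Haussler's bound $e(k+1)(2e/\epsilon)^k$ on normalized $\ell_1$
packings of a set of pseudo-dimension at most $k$, combined with
$\|a\|^2\le\|a\|_1$ on $[-1,1]^l$. We also use the Donsker--Varadhan inequality
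$\E_{\mu'}h\le\mathrm{KL}(\mu'\|\mu)+\ln\E_\mu e^h$ for probability measures
$\mu,\mu'$.

\subsection{The Generalization Error of MvLapSVM}

Our first bound differs from (\ref{eq:sun}) only in its middle term.

\begin{theorem}\label{thm:trace}
Let $\delta\in(0,1)$. With probability at least $1-\delta$, for all
$f\in\mathcal H$ the predictor $g=\frac12(f_1+f_2)$ satisfies
\[
\err(g)\le\frac1{2l}\sum_{i=1}^l(\xi_1^i+\xi_2^i)+\frac U{2l}
+3\sqrt{\frac{\ln(2/\delta)}{2l}}.
\]
\end{theorem}

Symmetrization loses a factor of two. We avoid the loss by viewing $S$ as a
small random part of a much larger sample. This calls for contraction with
asymmetric multipliers. The next lemma adapts the usual coordinatewise
argument~\cite{LT}, with monotonicity taking the place of symmetry.

\begin{lemma}\label{lem:contr}
Let $\varepsilon_1,\dots,\varepsilon_M$ be independent, each equal to $1-p$
with probability $p$ and to $-p$ otherwise. If $\phi$ is nondecreasing and
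$1$-Lipschitz and $A\subset\R^M$ is compact, then
$\E\max_{t\in A}\sum_i\varepsilon_i\phi(t_i)\le
\E\max_{t\in A}\sum_i\varepsilon_it_i$.
\end{lemma}

\begin{proof}
We remove $\phi$ from one coordinate $i$ at a time. Condition on the other
multipliers and collect their terms in $F(t)$. Then
$\E\max_t[F(t)+\varepsilon_i\phi(t_i)]$ equals
\[
\max_{t,t'\in A}\big[pF(t)+(1-p)F(t')+p(1-p)(\phi(t_i)-\phi(t'_i))\big].
\]
If $t_i\ge t'_i$, removing $\phi$ does not decrease the bracket. If $t_i<t'_i$,
the bracket is at most $\max F$, a value that the bracket without $\phi$
attains at some pair $t=t'$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:trace}]
Let $\phi(t)=\min\{1,t_+\}$. We have
$\mathbf 1[t\le0]\le1-\phi(t)\le(1-t)_+$, and
$(1-y_ig(x_i))_+\le\frac12(\xi_1^i+\xi_2^i)$ by convexity. It therefore
suffices to prove $Z\le\sqrt{\tr(T)}+3\Delta$, where
\[
Z=\sup_{\|w\|\le1}\Big[\sum_{i=1}^l\phi(\langle w,z_i\rangle)
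-l\,\E\phi(\langle w,z\rangle)\Big],\qquad
\Delta=\sqrt{\frac{l\ln(2/\delta)}2}.
\]

Fix $s>0$ and truncate: $\bar z=z\,\mathbf 1[\|z\|^2\le2s]$. Extend the sample
to an infinite i.i.d.\ sequence and put
\[
\bar Z_n=\sup_{\|w\|\le1}\Big[\sum_{i=1}^n\phi(\langle w,\bar z_i\rangle)
-l\,\E\phi(\langle w,\bar z\rangle)\Big].
\]
Since $\phi(0)=0$ and $0\le\phi\le1$, we have
$\E Z\le\E\bar Z_l+l\,\mathbb P(\|z\|^2>2s)$, and
$\bar Z_l\le\bar Z_n+(l-n)_+$ for every $n$.

Take $M>l$ and $p=l/M$, and let $N$ be an independent binomial variable with
parameters $(M,p)$. Then $\E(l-N)_+=\frac12\E|N-l|\le\sqrt l/2$. Keeping each
of $M$ i.i.d.\ points with probability $p$ produces an i.i.d.\ sample of
binomial size. So $\bar Z_N$ has the law of
\[
\sup_{\|w\|\le1}\Big[\sum_{i=1}^M\varepsilon_i\phi(\langle w,\bar z_i\rangle)
+p\sum_{i=1}^M\big(\phi(\langle w,\bar z_i\rangle)
-\E\phi(\langle w,\bar z\rangle)\big)\Big].
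\]
By Lemma~\ref{lem:contr}, the expected supremum of the first term is at most
\[
\E\Big\|\sum_{i=1}^M\varepsilon_i\bar z_i\Big\|\le\sqrt{l\,\E\|\bar z\|^2}
\le\frac s2+\frac{l\,\E\|\bar z\|^2}{2s}.
\]
By ordinary symmetrization and contraction, that of the second term is at most
$2p\sqrt{2sM}$, which tends to zero as $M\to\infty$. Consequently
\begin{equation}\label{eq:EZ}
\E Z\le\frac{\sqrt l}2+\frac s2+l\,\E\min\Big\{1,\frac{\|z\|^2}{2s}\Big\}
\qquad\mbox{for all }s>0.
\end{equation}

Apply Lemma~\ref{lem:conc}(b) to the variables $\|z_i\|^2$ and average over
$t\in[0,2s]$. With probability at least $1-\delta/2$, the last term of
(\ref{eq:EZ}) is at most $\tr(T)/(2s)+\Delta$ for all $s$ at once. Taking the
infimum over $s$ gives $\E Z\le\sqrt l/2+\sqrt{\tr(T)}+\Delta$ on this event.
By Lemma~\ref{lem:conc}(a), $Z\le\E Z+\Delta$ with probability at least
$1-\delta/2$. Finally, $\sqrt l/2\le\Delta$. \qed
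\end{proof}

The second bound uses the whole spectrum of $T$.

\begin{definition}\label{def:Gamma}
Let $\lambda_1\ge\dots\ge\lambda_l$ be the eigenvalues of $T$, let
$\lambda_{l+1}=0$, and let $d$ be any positive integer with
$d\ge\max_iT_{ii}$. For $0\le k\le l$ define $\Gamma_k\ge0$ by
\begin{equation}\label{eq:Gamma}
\Gamma_k^2=\sum_{j\le\min\{k,d\}}\min\{\lambda_j,l\}
+d\max_{d<j\le k}\lambda_j\ln\frac jd,
\end{equation}
where empty sums and maxima are zero. Let $q$ be the largest
$k\in\{1,\dots,l\}$ with $\lambda_k\ge\Gamma_k$, or $q=0$ if there is none. Put
$\Gamma=\Gamma_q$.
\end{definition}

\begin{theorem}\label{thm:spec}
Let $\delta\in(0,1)$. With probability at least $1-\delta$, for all
$g\in\mathcal G$,
\[
\err(g)\le\merr(g)+\frac{C\,\Gamma}l+\sqrt{\frac{2\ln(1/\delta)}l}.
\]
The integer $d$ may be chosen after seeing the sample.
\end{theorem}

We first record some properties of $\Gamma$. Since $\sum_j\lambda_j\le ld$, we
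have $\lambda_j<l$ for $j>d$. Since $d\ln(1+1/k)\le1$ for $k\ge d$, it follows
that
\begin{equation}\label{eq:step}
\Gamma_k^2\le\Gamma_{k+1}^2\le\Gamma_k^2+\min\{\lambda_{k+1},l\}
\qquad(0\le k<l).
\end{equation}
Also, $\Gamma\le\Gamma_k$ if $q\le k$, and
$\Gamma\le\lambda_q\le\lambda_{k+1}$ otherwise. Hence
\begin{equation}\label{eq:compare}
\Gamma^2\le\sum_j\min\{\lambda_j,l\}\le\frac{U^2}4,\qquad
\Gamma\le\min_k\max\{\sqrt{kl},\lambda_{k+1}\}.
\end{equation}
If the margin-adapted dimension of~\cite{SST} is $k$, then $\Phi(x)$ has mean
squared distance at most $k$ from some $k$-dimensional subspace. The first
inequality then gives $\E\Gamma\le\sqrt{2kl}$, with no logarithm.

Both estimates in (\ref{eq:compare}) can be far from $\Gamma$. Suppose that
$T$ has $N=\sqrt{dl}$ nonzero eigenvalues, all equal to $ld/N$, where
$d\le l$. Then (\ref{eq:compare}) gives only $\Gamma/l\le(d/l)^{1/2}$, whereas
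(\ref{eq:Gamma}) gives $\Gamma/l\le(d/l)^{3/4}\sqrt{\ln(eN/d)}$.

To prove Theorem~\ref{thm:spec} we choose the loss inside the margin band with
the sample in view. This is a real-valued form of the disambiguation of partial
concepts~\cite{AHHM,AHMW}.

\begin{definition}
A set $A\subseteq[0,1]^l$ is a \emph{sandwich} for $S$ if for every
$g\in\mathcal G$ some $a\in A$ satisfies
$\mathbf 1[y_ig(x_i)\le0]\le a_i\le\mathbf 1[y_ig(x_i)<1]$ for all $i$. Let
$\rho(S)$ be the infimum of $\Rad(A)$ over all sandwiches.
\end{definition}

The number $\rho(S)$ depends only on which of finitely many margin patterns
occur on $S$, so it is measurable.

\begin{proof}[of Theorem~\ref{thm:spec}]
Let $Z=l\sup_g(\err(g)-\merr(g))$, and let $S'$ be an independent copy of $S$.
By Jensen's inequality,
\[
\E Z\le\E\sup_{\|w\|\le1}\sum_{i=1}^l
\big(\mathbf 1[\langle w,z'_i\rangle\le0]-\mathbf 1[\langle w,z_i\rangle<1]\big).
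\]
The right side is unchanged if $z_i$ and $z'_i$ are exchanged whenever an
independent uniform sign $\sigma_i$ equals $-1$. Condition on the samples
before the exchange, and take sandwiches $A$ for $S$ and $A'$ for $S'$. If
$a\in A$ and $a'\in A'$ correspond to $w$, then the $i$th summand after the
exchange is at most $\sigma_i(a'_i-a_i)$. The conditional expectation is thus
at most $\Rad(A)+\Rad(A')$, and so
\begin{equation}\label{eq:sym}
\E Z\le2\,\E\rho(S).
\end{equation}

Deleting a coordinate of a sandwich does not increase $\Rad$, and appending a
factor $[0,1]$ increases it by $1/2$. Therefore replacing one example changes
$\rho(S)$ by at most $1/2$, and changes $Z-2\rho(S)$ by at most $2$. By
Lemma~\ref{lem:conc}(a), $Z\le2\rho(S)+\sqrt{2l\ln(1/\delta)}$ with probability
at least $1-\delta$. Theorem~\ref{thm:rho} below completes the proof. \qed
\end{proof}

\subsection{The Empirical Complexity $\rho(S)$}

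\begin{theorem}\label{thm:rho}
For every sample $S$ and every $d$ allowed in Definition~\ref{def:Gamma}, we
have $\rho(S)\le C\,\Gamma$.
\end{theorem}

Let $v_1,\dots,v_l$ be orthonormal eigenvectors of the Gram matrix of the
$z_i$, and put $z_{ij}=\sqrt{\lambda_j}\,v_j(i)$. The margin vectors
$(y_ig(x_i))_{i\le l}$, $g\in\mathcal G$, are exactly the vectors
$\sum_jw_j\sqrt{\lambda_j}\,v_j$ with $w\in\R^l$ and $\|w\|\le1$. Moreover
$\sum_jz_{ij}^2=T_{ii}\le d$. For a set $J$ of indices, write
$m_J(w)=\sum_{j\in J}w_j\sqrt{\lambda_j}\,v_j$.

The first lemma separates off the largest eigenvalues. Its two-stage cover is
that of~\cite{SST}, and we use majorizing measures in place of an entropy sum.

\begin{lemma}\label{lem:head}
Let $\mathcal V\subseteq\R^l$ be a subspace of dimension $k$, let
$Y\subset\R^l$ be bounded, and let $\varphi:\R\to[0,1]$ be monotone and
$2$-Lipschitz. Then
$\Rad(\varphi(\mathcal V+Y))\le C(\sqrt{kl}+\Gau(Y))$.
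\end{lemma}

\begin{proof}
Let $(Y_n)$ be any sequence allowed in the definition of $\tau(Y)$. If $k=0$,
the sets $\varphi(Y_n)$ show that $\tau(\varphi(Y))\le2\tau(Y)$. Suppose
$k\ge1$. By Lemma~\ref{lem:haussler}, each set $\varphi(\mathcal V+b)$ has a
net of size at most $2^{2^n}$ and radius $2e\sqrt l\,2^{-2^n/(2k)}$. One point
suffices when this radius exceeds $\sqrt l$. Let $A_{n+1}$ be the union of
these nets over $b\in Y_n$, so that $|A_{n+1}|\le2^{2^{n+1}}$, and let
$A_0=\{0\}$. For $a=\varphi(h+b)$ with $h\in\mathcal V$ and $b\in Y$,
\[
\mathrm{dist}(a,A_0)\le\sqrt l,\qquad
\mathrm{dist}(a,A_{n+1})\le2\,\mathrm{dist}(b,Y_n)+2e\sqrt l\,2^{-2^n/(2k)}.
\]
As $\sum_n2^{n/2}2^{-2^n/(2k)}\le C\sqrt k$, we obtain
$\tau(\varphi(\mathcal V+Y))\le C(\sqrt{kl}+\tau(Y))$. In both cases
Lemma~\ref{lem:gauss} gives the claim. \qed
\end{proof}

The second lemma is the main step. Once small values are thresholded away, the
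eigenvalues beyond the $d$th no longer add up. The proof combines Gaussian
perturbation of $w$, as in~\cite{LST}, with a change of measure at each link of
a chain, as in~\cite{AB}. The resulting expression resembles Rudelson's bound
for random sums of rank-one matrices~\cite{Rud}.

\begin{lemma}\label{lem:tail}
Let $\psi(t)=(t-\frac18)_+$. Suppose that $J\subseteq\{d+1,\dots,l\}$ and that
$\lambda_j(1+\ln(j/d))\le\Lambda$ for all $j\in J$, where $\Lambda>0$. Then
\[
\Gau(\{\psi(m_J(w)):\|w\|\le1\})\le320\sqrt{d\Lambda}.
\]
\end{lemma}

\begin{proof}
Split $J$ into finitely many blocks
$B_b=\{j\in J:2^b\le1+\ln(j/d)<2^{b+1}\}$, $b\ge0$. Then
$\lambda_j\le2^{-b}\Lambda$ on $B_b$, and $|B_b|\le d\exp(2^{b+1})$. Put
$\kappa=2^{-12}$. Let $\zeta_j$, $j\in J$, be independent centered Gaussian
variables, with variance $\kappa2^{-b}/d$ for $j\in B_b$. Define
\[
r_{ib}=\sum_{j\in B_b}w_jz_{ij},\qquad
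\nu_{ib}=\sum_{j\in B_b}\zeta_jz_{ij},\qquad
\theta_{ib}=\frac1d\sum_{j\in B_b}z_{ij}^2.
\]
Then $\E\nu_{ib}^2=\kappa2^{-b}\theta_{ib}$. The diagonal bound and the
orthonormality of the $v_j$ give
\begin{equation}\label{eq:blocks}
\sum_b\theta_{ib}\le1,\qquad
\sum_i\theta_{ib}\le\Lambda\exp(2^{b+1}),\qquad
\sum_{i,b}2^br_{ib}^2\le\Lambda.
\end{equation}

\emph{Smoothing.} Let $\psi_i(t)=\E\psi(t+\sum_b\nu_{ib})$. This function is
nondecreasing. Its slope on $[\frac18,\infty)$ is at least $\frac12$, because
the noise is nonnegative with probability at least $\frac12$. Hence
$|\psi(t)-\psi(t')|\le2|\psi_i(t)-\psi_i(t')|$ for all $t,t'$. By
Lemma~\ref{lem:gauss}(a), it suffices to prove
\begin{equation}\label{eq:goal}
\E_\omega\sup_{\|w\|\le1}\sum_i\omega_i\,\psi_i\Big(\sum_br_{ib}\Big)
\le160\sqrt{d\Lambda}.
\end{equation}

\emph{Change of measure.} For a coefficient vector $\alpha$, let
\[
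D_{ib}(\alpha)=\psi\Big(\sum_{b'\le b}\sum_{j\in B_{b'}}\alpha_jz_{ij}\Big)
-\psi\Big(\sum_{b'<b}\sum_{j\in B_{b'}}\alpha_jz_{ij}\Big).
\]
Since $\psi(0)=0$, we have
$\psi_i(\sum_br_{ib})=\sum_b\E_\zeta D_{ib}(w+\zeta)$. The function $D_{ib}$
involves only the blocks $B_0,\dots,B_b$. On these coordinates, the divergence
of the law of $w+\zeta$ from the law of $\zeta$ is
\[
\mathrm{KL}_b=\frac d{2\kappa}\sum_{b'\le b}2^{b'}\sum_{j\in B_{b'}}w_j^2,
\qquad\mbox{so}\qquad\sum_b2^{-b}\mathrm{KL}_b\le\frac d\kappa.
\]
Fix $\eta>0$, and put $\eta_b=2^b\eta$ and
\[
\Xi_b=\E_\zeta\exp\sum_i\Big(\eta_b\omega_iD_{ib}(\zeta)
-\tfrac12\eta_b^2D_{ib}(\zeta)^2\Big).
\]
The Donsker--Varadhan inequality gives, for all $w$ and $\omega$,
\[
\sum_i\omega_i\E_\zeta D_{ib}(w+\zeta)\le
\frac{\mathrm{KL}_b+\ln\Xi_b}{\eta_b}
+\frac{\eta_b}2\sum_i\E_\zeta D_{ib}(w+\zeta)^2.
\]
The variable $\Xi_b$ does not depend on $w$ and has $\E_\omega\Xi_b=1$, so
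$\E_\omega\ln\Xi_b\le0$. Summing over $b$, we bound the left side of
(\ref{eq:goal}) by
\begin{equation}\label{eq:dv}
\frac d{\kappa\eta}+\frac\eta2\sup_{\|w\|\le1}V(w),\qquad
V(w)=\sum_{i,b}2^b\,\E_\zeta D_{ib}(w+\zeta)^2.
\end{equation}

\emph{The variance term.} We show that $V(w)\le3\Lambda$. Let
$I_w=\{i:\sum_b|r_{ib}|>\frac1{16}\}$. By Cauchy--Schwarz,
$(\sum_b|r_{ib}|)^2\le2\sum_b2^br_{ib}^2$, so $|I_w|\le512\Lambda$ by
(\ref{eq:blocks}). Let $\mathcal E_{ib}$ be the event that
$\sum_{b'\le b}\nu_{ib'}$ or $\sum_{b'<b}\nu_{ib'}$ exceeds $\frac1{16}$. We
always have $D_{ib}(w+\zeta)^2\le2r_{ib}^2+2\nu_{ib}^2$. If $i\notin I_w$ and
$\mathcal E_{ib}$ fails, then $D_{ib}(w+\zeta)=0$. Therefore
\begin{equation}\label{eq:V}
V(w)\le2\Lambda+2\kappa|I_w|
+2\sum_{i,b}2^b\,\E[\nu_{ib}^2\mathbf 1_{\mathcal E_{ib}}].
\end{equation}

Let $s_i=\sum_b2^{-b}\theta_{ib}$, and let $F(s)=e^{-4/s}$ with $F(0)=0$. The
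two partial sums in $\mathcal E_{ib}$ are centered Gaussian with variance at
most $\kappa s_i$. Each exceeds $\frac1{16}$ with probability at most
$\frac12\exp(-1/(512\kappa s_i))=\frac12F(s_i)^2$. By Cauchy--Schwarz,
\[
2^b\,\E[\nu_{ib}^2\mathbf 1_{\mathcal E_{ib}}]\le
\sqrt3\,\kappa\,\theta_{ib}F(s_i).
\]
The function $F$ is convex on $[0,2]$, so (\ref{eq:blocks}) gives
\[
\sum_iF(s_i)\le\sum_{i,b}\theta_{ib}F(2^{-b})
\le\Lambda\sum_{b\ge0}\exp(-2^{b+1})\le\frac\Lambda6.
\]
Thus (\ref{eq:V}) yields
$V(w)\le2\Lambda+\Lambda/4+\kappa\Lambda\le3\Lambda$. With the best $\eta$, the
bound (\ref{eq:dv}) is at most $\sqrt{6d\Lambda/\kappa}<160\sqrt{d\Lambda}$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:rho}]
If $\lambda_1<1$, every margin is below $1$. The all-ones vector alone is then
a sandwich, and $\rho(S)=0$. Otherwise $q\ge1$ and $\Gamma\ge\Gamma_1\ge1$. If
$q<l$, the definition of $q$ and (\ref{eq:step}) give
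$\lambda_{q+1}<\Gamma_{q+1}\le\sqrt2\,\Gamma$. If $q=l$, then
$\lambda_{q+1}=0$.

Partition the indices into
\begin{gather*}
J_1=\{j\le\min\{q,d\}:\lambda_j>l\},\qquad
J_2=\{j\le\min\{q,d\}:\lambda_j\le l\},\\
J_3=\{j:d<j\le q\},\qquad J_4=\{j:q<j\le l\},
\end{gather*}
and abbreviate $m_{J_n}(w)$ to $m_n$. Let $\chi(t)=\psi(t)-\psi(-t)$, so that
$|\chi(t)-t|\le\frac18$ and $|\chi(t)|\le2t^2$. Let $\varphi$ equal $1$ on
$(-\infty,\frac14]$, equal $0$ on $[\frac34,\infty)$, and be linear in between.
The vectors
\[
a(w)=\varphi\big(m_1+m_2+\chi(m_3)+\chi(m_4)\big),\qquad\|w\|\le1,
\]
form a sandwich, because each coordinate of the argument is within $\frac14$ of
the true margin.

We have $\|\chi(m_4)\|_1\le2\|m_4\|^2\le2\lambda_{q+1}$. Deleting $\chi(m_4)$
therefore changes $\langle\sigma,a(w)\rangle$ by at most
$4\lambda_{q+1}\le6\Gamma$. Apply Lemma~\ref{lem:head} with
$\mathcal V=\mathrm{span}\{v_j:j\in J_1\}$ and $Y=\{m_2+\chi(m_3)\}$. By the
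symmetries $w\mapsto-w$ and $\omega\mapsto-\omega$, this gives
\[
\rho(S)\le6\Gamma+C\Big(\sqrt{l|J_1|}+\Gau(\{m_2\})+2\,\Gau(\{\psi(m_3)\})\Big).
\]
Here $l|J_1|\le\Gamma^2$ and
$\Gau(\{m_2\})\le(\sum_{j\in J_2}\lambda_j)^{1/2}\le\Gamma$. For $j\in J_3$,
the first term of $\Gamma_q^2$ in (\ref{eq:Gamma}) is at least $d\lambda_j$,
and the second is at least $d\lambda_j\ln(j/d)$. So Lemma~\ref{lem:tail}
applies with $\Lambda=\Gamma^2/d$ and gives
$\Gau(\{\psi(m_3)\})\le320\,\Gamma$. \qed
\end{proof}

\section{Examples}\label{sec:examples}

All examples in this section are analytic. In the first two subsections we
specify only the law of a random vector $z$. It is realized by a uniform label
$y$, two identical views equal to $yz$, linear kernels, $\gamma_1=\frac12$ and
$\gamma_2=\gamma_3=0$. Then $y\Phi(x)$ is isometric to $z$, and
$f_1=f_2=\langle w,\cdot\rangle$ defines a member of $\mathcal H$ whenever
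$\|w\|\le1$. We write $e_0,e_1,\dots$ for orthonormal vectors.

\subsection{Data with Rare Features}

Theorem~\ref{thm:trace} is asymptotically an equality throughout the range in
which it is informative.

\begin{theorem}\label{thm:low1}
Let $h\ge0$ and $s>0$ with $h+s\le1$. There are problems indexed by $l$, and
sample-dependent $f\in\mathcal H$, such that in probability
\[
\frac1{2l}\sum_{i=1}^l(\xi_1^i+\xi_2^i)\to h,\qquad
\frac U{2l}\to s,\qquad\err(g)\to h+s.
\]
\end{theorem}

\begin{proof}
Let $z=0$ with probability $h$, and $z=l^{1/4}e_0$ with probability $1-h-s$.
Otherwise let $z=\sqrt{sl}\,e_j$, with $j$ uniform on $\{1,\dots,l^2\}$. Let
$n$ be the number of examples of the last kind, and let $J$ be the set of their
indices $j$. Then $n/l\to s$ and $\tr(T)=nsl+O(l^{3/2})$, so $U/(2l)\to s$.
For $n\ge1$, the vector
\[
w=l^{-1/4}e_0+\sqrt{(1-l^{-1/2})/n}\,\sum_{j\in J}e_j
\]
has norm at most $1$. Its margins on the three kinds of training examples are
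$0$, $1$ and a number tending to $1$. Its error is $h+s(1-|J|/l^2)$. \qed
\end{proof}

The change of empirical term in Theorem~\ref{thm:spec} is necessary. Let
$d\le l$ and $z=\sqrt d\,e_j$, with $j$ uniform on $\{1,\dots,l^3\}$. With
probability tending to one, $T=dI$ and $\Gamma=d$. The normalized sum of the
observed vectors then has average slack $1-\sqrt{d/l}$ and error $1-l^{-2}$.
Thus $\Gamma$ cannot replace $U$ in Theorem~\ref{thm:trace}.

\subsection{Data with a Prescribed Spectrum}

The next theorem shows that every part of Definition~\ref{def:Gamma} is
attained. Constructions with orthogonal atoms are standard in margin lower
bounds, see for instance~\cite{GKL}. Here their lengths and masses are fitted
to the spectrum.

\begin{theorem}\label{thm:low2}
Let $l,d$ be positive integers, and let
$\lambda_1^\circ\ge\dots\ge\lambda_l^\circ\ge0$ have sum at most $ld$. Let
$\Gamma^\circ$ be computed from these numbers by Definition~\ref{def:Gamma}.
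There is a problem in which $\|\Phi(x)\|^2\le d$ almost surely, the operator
$l\,\E[\Phi(x)\otimes\Phi(x)]$ has rank at most $l$ and $j$th eigenvalue at
most $\lambda_j^\circ$, and
\[
\E\Gamma\le2\Gamma^\circ,\qquad
\E\sup_{g\in\mathcal G}\big(\err(g)-\merr(g)\big)\ge\frac{c\,\Gamma^\circ}l.
\]
Here $\Gamma$ is computed with the same $d$.
\end{theorem}

By (\ref{eq:sym}) and Theorem~\ref{thm:rho}, the expected supremum for this
problem is therefore of exact order $\Gamma^\circ/l$.

\begin{proof}
If $\Gamma^\circ=0$, take $z=0$. Otherwise let $q$ be the index of
Definition~\ref{def:Gamma} for the given numbers. For $j\le N$, let
$z=e_j/\sqrt{\pi_j}$ with probability $\mu_j/l$, and let $z=0$ with the
remaining probability. We will choose $\pi_j\ge1/d$ and
$\sum_j\mu_j\le l/2$. The operator in the statement has nonzero eigenvalues
$\mu_j/\pi_j$. If atom $j$ occurs $n_j$ times, the nonzero eigenvalues of $T$
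are the nonzero numbers $n_j/\pi_j$. Whenever $\sum_{j\in J}\pi_j\le1$, the
vector $w=\sum_{j\in J}\sqrt{\pi_j}\,e_j$ defines a predictor $g\in\mathcal G$
with
\begin{equation}\label{eq:gap}
l\,(\err(g)-\merr(g))=\sum_{j\in J}(n_j-\mu_j).
\end{equation}

\emph{Case 1: the sum in (\ref{eq:Gamma}) at $k=q$ is at least
$(\Gamma^\circ)^2/31$.} Put $N=\lceil\min\{q,d\}/2\rceil$,
$a_j=\min\{\lambda_j^\circ,l\}$ and $\Sigma=\sum_{j\le N}a_j$. Then
$(\Gamma^\circ)^2/62\le\Sigma\le(\Gamma^\circ)^2$. Take
\[
\pi_j=\frac1d+\Big(1-\frac Nd\Big)\frac{a_j}\Sigma,\qquad
\mu_j=\frac{a_j\pi_j}2.
\]
Then $\sum_j\pi_j=1$, $\sum_j\mu_j\le l/2$ and
$\mu_j/\pi_j\le\lambda_j^\circ$. We also have $\pi_j\ge a_j/(3\Sigma)$, since
$N\le2d/3$ if $d\ge2$, while $\pi_1=1$ if $d=1$. Both $\lambda_q^\circ$ and $l$
are at least $\Gamma^\circ$, so $a_j\ge\sqrt\Sigma$. Hence
$\mu_j\ge a_j^2/(6\Sigma)\ge1/6$.

The variable $n_j-\mu_j$ has mean zero, variance $v\ge\mu_j/2\ge1/12$, and
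fourth moment at most $v+3v^2\le15v^2$. H\"older's inequality gives
\[
\E(n_j-\mu_j)_+=\tfrac12\E|n_j-\mu_j|\ge\tfrac12\sqrt{v/15}
\ge c\,a_j/\sqrt\Sigma.
\]
With $J=\{j:n_j>\mu_j\}$, the expectation of (\ref{eq:gap}) is at least
$c\sqrt\Sigma$. Finally,
$\E\Gamma\le(\E\,\tr(T))^{1/2}\le\sqrt\Sigma\le\Gamma^\circ$.

\emph{Case 2: the sum is less than $(\Gamma^\circ)^2/31$.} Let $N\in(d,q]$
attain the maximum in (\ref{eq:Gamma}), and put $t=\ln(N/d)$ and
$\lambda=\lambda_N^\circ$. The sum is at least $d\lambda$, so
\[
d\lambda t\ge\tfrac{30}{31}(\Gamma^\circ)^2,\qquad t\ge30,\qquad
d\lambda(1+t)\le(\Gamma^\circ)^2\le\lambda^2.
\]
Take $\pi_j=1/d$ and $\mu_j=\mu=\lambda/(2d)$ for $j\le N$. Then
$\mu_j/\pi_j\le\lambda_j^\circ$ and $\mu\ge(1+t)/2$. Also $N\mu\le l/2$,
because $N\lambda\le ld$.

We use the reverse Chernoff bound of~\cite{KY}. A binomial variable with mean
$\mu$ and success probability at most $\frac12$ is at least $(1+\epsilon)\mu$
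with probability at least $e^{-9\epsilon^2\mu}$, provided that
$0<\epsilon\le\frac12$ and $\epsilon^2\mu\ge3$. Choosing $\epsilon^2\mu=t/10$
gives
\[
\mathbb P\big(n_j\ge\mu+\sqrt{\mu t/10}\,\big)\ge e^{-0.9t}.
\]
Form $d$ disjoint groups of $\lfloor e^t\rfloor$ atoms. For multinomial counts,
the probability that several counts all stay below given levels is at most the
product of the individual probabilities~\cite{Mal}. So each group contains an
atom with $n_j\ge\mu+\sqrt{\mu t/10}$ with probability at least
$1-(1-e^{-0.9t})^{\lfloor e^t\rfloor}\ge\frac12$. Let $J$ contain one such atom
from each group that has one. The expectation of (\ref{eq:gap}) is then at
least $\frac d2\sqrt{\mu t/10}\ge c\,\Gamma^\circ$.

For the upper bound, $T$ has rank at most $N$, so
\[
\Gamma^2\le(1+t)\sum_{j\le d}\lambda_j
=(1+t)\,d\max_{|J|=d}\sum_{j\in J}n_j.
\]
Each of these sums of counts has exponential moment at most $e^{(e-1)d\mu}$.
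The expected maximum is therefore at most
$\ln\binom Nd+2d\mu\le d(1+t)+2d\mu\le4d\mu$. Hence
$\E\Gamma^2\le2d\lambda(1+t)\le2(\Gamma^\circ)^2$. \qed
\end{proof}

\subsection{Two-View Text Data}

Suppose that document $i$ has a topic $t_i\in\{\pm1\}$, one common word $a_i$
out of $d$, and one rare word that occurs in no other document. The first view
consists of $t_i$ and the word indicators, and the second view is $t_i$ alone.
The labels are arbitrary. Let $u=l\ge16d$, and let all pairs of a topic and a
common word be equally frequent in both the labeled and the unlabeled set. Use
linear kernels, $\gamma_1=1/d$ and $\gamma_2=0$. Then $T_{ii}\le d$, and
\[
f_1(x_i)=\alpha t_i+\beta_{a_i}+\zeta_i,\qquad f_2(x_i)=\alpha't_i,
\]
where $\zeta_i$ is the weight of the $i$th rare word.

If $\gamma_3=0$, the common words give $\lambda_d\ge l/4\ge\Gamma_d$. Hence
$q\ge d$ and $\Gamma\ge\sqrt{dl}/2$.

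Now let $\gamma_3\ge\gamma_1$. Apply $\zeta^2+(s+\zeta)^2\ge s^2/2$ to each
unlabeled document. By the balance assumption, every $f\in\mathcal H$ satisfies
\[
\sum_{i\le l}\big(\zeta_i^2+\tfrac12\beta_{a_i}^2\big)\le d,
\qquad\mbox{and so}\qquad\sum_{i\le l}(\beta_{a_i}+\zeta_i)^2\le3d.
\]
The vector $(g(x_i))_{i\le l}$ thus has squared distance at most $3d/4$ from
the line spanned by $(t_i)_{i\le l}$. Hence $\lambda_2\le3d/4$, and
(\ref{eq:compare}) gives $\Gamma\le\max\{\sqrt l,d\}$.

The earlier complexity measures miss this effect. The rare words of the labeled
documents are not co-regularized. For every $\gamma_3$, each vector of norm at
most $\sqrt d/2$ is therefore a margin vector. It follows that
$T\succeq\frac d4I$, that $U\ge\sqrt{dl}$, and that $\mathcal G$ shatters
$\lfloor d/4\rfloor$ points with margin $1$. Choosing margins in
$\{0,\frac12\sqrt{d/l}\}$ shows that the vectors of ramp losses have
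$\Rad\ge\sqrt{dl}/4$.

For $d=\sqrt l$, the complexity terms based on the trace, on the ramp
loss~\cite{SST} and on the fat-shattering dimension~\cite{AHMW} are all at
least of order $l^{-1/4}$ for $\mathcal G$. So is the term of~\cite{LS} when a
constant fraction of the examples violate the margin. With
$\gamma_3\ge\gamma_1$, Theorem~\ref{thm:spec} gives order $l^{-1/2}$.

\section{Conclusion}\label{sec:concl}

We have determined the exact coefficient of $U$ in the generalization bound for
MvLapSVM. For the number of margin violations, we have given a spectral bound
that is attained up to a constant for every spectrum. It shows that a
regularizer can help by lowering a few leading eigenvalues, even when the order
of the trace does not change.

The proofs use only that $\mathcal G$ is a Hilbert ball chosen independently of
the labeled sample. They therefore cover ordinary SVMs, any number of views,
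and any positive semidefinite penalty on the unlabeled values.

Three questions remain open.
\begin{itemize}
\item {\bf Small training loss:} Theorem~\ref{thm:spec} does not improve as
$\merr(g)$ decreases, so the bound of~\cite{LS} can be smaller when violations
are rare. Both can be used through a union bound, but we have not determined
the optimal joint dependence on the loss and the spectrum.
\item {\bf Numerical constants:} Theorem~\ref{thm:trace} is explicit, whereas
our proof of Theorem~\ref{thm:spec} yields a large constant. A small one would
be needed to select regularization parameters with $\Gamma$.
\item {\bf Labeled inputs in the penalties:} As in~\cite{Sun}, the class
$\mathcal H$ keeps only the unlabeled part of the penalties. Using the labeled
part too, or normalizing the Laplacian of the full graph, makes the class
depend on $S$ and requires a different argument.
\end{itemize}

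\end{document}
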